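# Message Passing for Total Variation Minimization Finds Clusters That the Minimizer Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering method for partially labeled stochastic block models runs primal-dual message passing on one total variation (TV) minimization problem per cluster and compares the averaged iterates. Its guarantees have been derived from the TV minimizers. We ask what the algorithm itself returns after a given number of iterations. We consider $N$ nodes, edge probabilities $p>q$ of fixed ratio, and $S=o(N)$ labels per cluster. All TV minimizers are then constant on the unlabeled nodes. Nevertheless, the algorithm stopped early can classify almost all nodes from one label per cluster. For four or more clusters we solve its dynamics for all times. The accuracy can collapse to that of guessing, and it revives at multiples of a fixed period if $S^2p\gg1$. The algorithm is accurate at convergence if $S^3p\gg N$, and at all but the first few iterations if $S^4p\gg N^2$. Each of these three conditions is sharp.

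## I. Introduction

The stochastic block model (SBM) is a standard model for networked data with a cluster structure [3]. In the partially labeled SBM, the cluster assignments of a few nodes are revealed [4], [5]. Jung [1] proposed to estimate the other assignments by TV minimization, implemented as message passing.

The guarantees in [1], [2] identify conditions under which the TV minimizers are the cluster indicators. For clusters of equal size, the condition in [1] requires $p/q$ to be at least of order $N^2/S$. When $p/q$ is fixed and $S=o(N)$, no argument of this type can succeed, because the minimizers are constant on the unlabeled nodes (Proposition 1).

The algorithm, however, compares averaged iterates. With three or more clusters, all these averages tend to zero on the unlabeled nodes. The comparison is therefore decided by the optimization error, however long the algorithm runs. Does this error carry information about the clusters? We show that it does, and determine how the information depends on the number of iterations.

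Closest to our work is Poisson learning [7], which treats labeled nodes as sources in a graph Poisson equation. That paper also traces the failure of label propagation at low label rates to a constant bias caused by the degrees of the labeled nodes. Both mechanisms reappear here. Saturated messages act as sources, and the degree bias oscillates in time. For harmonic and $p$-harmonic classifiers on block models, see [8], [9].

Primal-dual iterates are known to spiral while their active set stays fixed [10], as do Douglas–Rachford iterates for two subspaces [11]. Early stopping of such methods is a known regularizer against noise [12]. These works do not analyze clustering accuracy. Methods designed for the SBM, such as spectral ones, already succeed in our regime [3], [6], [13]. Our results improve the guarantees for TV message passing, not the information-theoretic limits.

Our main contributions are:

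- recovery guarantees for the unmodified algorithm of [1] at any fixed ratio $p/q>1$, including exact recovery at convergence from $o(N)$ labels;
- a closed form for its iterates, valid for all times when there are at least four clusters;
- sharp label thresholds and limit laws for the collapse, the revival and the final value of its accuracy.

**Notation.** Limits refer to $N\to\infty$, and "whp" means with probability tending to one. The Euclidean and spectral norms are both written $\|\cdot\|$. Positive constants $c,C$ depend only on the fixed model parameters. We write $X\asymp_P a$ if both $|X|/a$ and $a/|X|$ are bounded in probability.

## II. Problem Formulation

The $N$ nodes form a fixed number $K\ge2$ of clusters $\mathcal C_1,\dots,\mathcal C_K$ of equal size. Edges appear independently, with probability $p$ within a cluster and $q$ between clusters. The ratio $q/p\in(0,1)$ is fixed.

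Cluster $\mathcal C_k$ contains a set $M_k$ of $S\geq1$ labeled nodes, chosen before the graph is drawn. Let $M=\bigcup_kM_k$ and let $U$ be the set of unlabeled nodes. Put
$$d=\frac NK\big(p+(K-1)q\big),\qquad \lambda=\frac{p-q}{p+(K-1)q},\qquad \rho=\frac SN,\qquad \eta=\rho+\frac{\log N}{d}.$$
We assume throughout:

**(A1)** $d/\log N\to\infty$ and $\rho\to0$.

**(A2)** For a fixed integer $\ell\ge1$, we have $\rho d^{\ell-1}\to0$ and $\rho d^{\ell}\to\infty$. If $\ell\ge2$, also $d\ge\log^2N$.

Thus $\ell$ is the typical distance to a labeled node. For example, (A2) holds if $S=1$ and $d=N^{\alpha}$, where $0<\alpha<1$ and $1/\alpha$ is not an integer. Some statements use the following stronger condition, under which $\ell=1$.

**(A3)** $Sp/\log N\to\infty$, or equivalently $\rho d/\log N\to\infty$.

For $i\in U$, let $d_i$ be its degree and $a_i^{(k)}$ its number of neighbours in $M_k$. The edge counts $\Delta_k=\sum_{i\in U}a^{(k)}_i$ are i.i.d. Write
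$$\Delta_k=(1+\delta Z_k)\,\mathbb E\Delta_k,\qquad \delta=\frac{\sqrt{\operatorname{Var}\Delta_k}}{\mathbb E\Delta_k}\asymp (Sd)^{-1/2}.$$
By the central limit theorem, $(Z_1,\dots,Z_K)$ is asymptotically standard normal. Note that
$$\rho/\delta^2\asymp S^2p,\qquad \rho^2/\delta^2\asymp S^3p/N,\qquad \rho^3/\delta^2\asymp S^4p/N^2. \tag{1}$$

Let $A$ be the adjacency matrix on $U$, and let $\bar A=\mathbb EA+pI$, which has rank $K$. With probability $1-O(N^{-10})$:

- **(B1)** All degrees are $(1+o(1))d$, and each node has at most $C\eta d$ labeled neighbours.
- **(B2)** The number of edges between any $M_l$ and any $U\cap\mathcal C_j$ is $1+o(1)$ times its mean.
- **(B3)** $\|A-\bar A\|\le C\sqrt d$.

The first two are Chernoff bounds. The third follows from [14, Thm. 5.2]: for independent edges on $n$ nodes, if $n\max p_{ij}\le\bar d$ and $\bar d\ge\log n$, then $\|A-\mathbb EA\|\le C_r\sqrt{\bar d}$ with probability at least $1-n^{-r}$.

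## III. TV Minimization

The TV problem for cluster $k$ is
$$\min_x\sum_{\{i,j\}\text{ edge}}|x_i-x_j|\quad\text{subject to}\quad x=\mathbf 1_{M_k}\text{ on }M. \tag{2}$$
We write the method of [1] in terms of antisymmetric edge flows $y_{ij}=-y_{ji}$. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Algorithm 1** ([1]). For each $k$, start from $x^{-1}=0$, $x^0=\mathbf 1_{M_k}$ and $y^0=0$. For $t=0,1,\dots$, compute
$$\begin{aligned}
\tilde x^t&=2x^t-x^{t-1},\\
y^{t+1}_{ij}&=\operatorname{clip}\big(y^t_{ij}+(\tilde x^t_i-\tilde x^t_j)/2\big),\\
x_i^{t+1}&=x_i^t-d_i^{-1}\textstyle\sum_{j\sim i}y^{t+1}_{ij}\quad(i\in U),
\end{aligned}$$
and keep $x^{t+1}=\mathbf 1_{M_k}$ on $M$. Let $u^{t,k}=\sum_{r=0}^tx^r$. The output at time $t$ assigns node $i$ to a cluster $k$ that maximizes the average $u_i^{t,k}/(t+1)$.

The first pass of the loop in [1] only writes the known labels, and we count time after it. We read the misprint $\hat c_i^{(r)}$ in the node update of [1] as $\hat x_i^{(r)}$.

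Let $\operatorname{acc}(t)$ be the fraction of $U$ classified correctly at time $t$, with ties broken arbitrarily. Statements about $\operatorname{acc}(\infty)$ hold for both the lower and the upper limit as $t\to\infty$ on a fixed graph.

We first record the familiar degeneracy of minimum cuts with few labels [15].

**Proposition 1.** *Whp, each problem (2) has a unique solution, and it is constant on $U$. For $K\ge3$ all these constants are zero. For $K=2$ they are $0$ and $1$, and $\operatorname{acc}(\infty)=1/2$.*

*Proof.* By (B1) and (B3), the Laplacians of $A$ and $\bar A$ differ by $o(d)$ in norm. Hence every $T\subset U$ with $|T|\le|U|/2$ sends at least $q|T||U\setminus T|-o(d)|T|\ge cd|T|$ edges to $U\setminus T$.

Let $s$ be a median of $x$ on $U$. Integrating over level sets shows that the edges inside $U$ contribute at least $cd\sum_U|x_i-s|$ to (2). Replacing $x$ by $s$ on $U$ removes this contribution and adds at most $C\eta d\sum_U|x_i-s|$ on the other edges. So minimizers are constant on $U$.

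The constant minimizes $\Delta_k|1-s|+\sum_{l\ne k}\Delta_l|s|$. For $K\ge3$, (B2) gives $s=0$. For $K=2$, whp $\Delta_1\ne\Delta_2$, which gives the constants $0$ and $1$.

By [16, Thm. 1], the iterates converge to a solution if the incidence matrix, scaled by the square roots of the step sizes, has norm below one. Its squared norm is half the largest eigenvalue of the normalized Laplacian. The graph is connected by the expansion bound and (B1), and it is not bipartite by (B3). The condition therefore holds, and for $K=2$ all of $U$ eventually receives the same label. ∎

## IV. For How Long Does It Work?

We state the main result and then derive it in five steps. Let $\nu=\lambda^\ell/(1-\lambda)$. For independent standard normal variables $\xi_1,\dots,\xi_K$, define
$$\mathsf A(\kappa)=\frac1K\,\#\Big\{k:\ \xi_k+\kappa>\max_{l\ne k}\xi_l\Big\}.$$
Thus $\mathsf A(0)=1/K$ and $\mathsf A(\infty)=1$. Times below are deterministic functions of $N$. Accuracies converge in probability ($\to$) or in distribution ($\Rightarrow$).

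**Theorem 2.** *There is a constant $t_0=t_0(\lambda,\ell)$, equal to $1$ if $\ell=1$, with the following properties. Part (a) holds for all $K\ge2$. Parts (b)–(d) hold for $K\ge4$, and also for $K=3$ under (A3).*

**(a) Early stopping.** *If $t_0\le T\le\rho^{-1/2}$ and $T=o((Sd)^{1/4})$, then*
$$\min_{t_0\le t\le T}\operatorname{acc}(t)\to1.$$
*If $\rho t^2\to0$ and $4K\nu/(\delta t^2)\to\kappa\in[0,\infty)$, then $\operatorname{acc}(t)\Rightarrow\mathsf A(\kappa)$.*

**(b) Revivals.** *There is a deterministic $\theta_*\sim\sqrt{(K-1)\rho/2}$ such that, for each fixed $j\ge1$, the time $\tau_j=\lfloor j\pi/\theta_*\rfloor$ satisfies the following.*

- *If $j$ is odd and $S^3p/N\to0$, then $\operatorname{acc}(\tau_j)\to1/K$.*
- *If $j$ is even and $S^2p\to\infty$, then $\operatorname{acc}(\tau_j)\to1$.*
- *If $j$ is even and $S^2p\to0$, then $\operatorname{acc}(t)\le1-1/K+o_P(1)$ whenever $t\sim\tau_j$.*

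**(c) Convergence.** *If $K(K-1)\nu\rho/\delta\to\kappa\in[0,\infty]$, then $\operatorname{acc}(\infty)\Rightarrow\mathsf A(\kappa)$. In particular, the limit is $1$ if $S^3p/N\to\infty$, and it is $1/K$ if $S^3p/N\to0$.*

**(d) All times.** *If $S^4p/N^2\to\infty$, then $\inf_{t\ge t_0}\operatorname{acc}(t)\to1$. If $S^4p/N^2\to0$, then $\operatorname{acc}(t)\to1/K$ along some sequence $t\to\infty$.*

*Under (A3), each accuracy that is stated to tend to $1$ equals $1$ whp.*

The proof shows that each signal $u^{t,k}$ is approximately an oscillating constant plus a bump of height of order $\rho$ on $\mathcal C_k$. The algorithm succeeds when the $K$ constants differ by less than the bumps.

### A. An Entrywise Bound

From now on, vectors are indexed by $U$ unless stated otherwise. Fix $k$, let $D=\operatorname{diag}(d_i)$, and put
$$B=A+\operatorname{diag}(a^{(k)}),\qquad P=D^{-1}B,\qquad b^{(l)}=D^{-1}a^{(l)},\qquad g=\sum_{l\ne k}b^{(l)}=(I-P)\mathbf 1 .$$
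The matrix $P$ is self-adjoint for $\langle v,w\rangle=\sum_id_iv_iw_i$.

Let $\chi_l=K\mathbf 1_{\mathcal C_l}-\mathbf 1$, and let $\bar P$ be $\bar A$ divided by its common row sum $(1-K\rho)d$. Then $\bar P\mathbf 1=\mathbf 1$ and $\bar P\chi_l=\lambda\chi_l$, and $\bar P$ vanishes on the orthogonal complement of these vectors.

By (B1) and (B3), $\|P-\bar P\|=o(1)$. Weyl's inequality for $D^{-1/2}BD^{-1/2}$ shows that $P$ has one eigenvalue $1+o(1)$ and $K-1$ eigenvalues $\lambda+o(1)$. The others lie in $[-\beta,\beta]$, where $\beta=C(d^{-1/2}+\eta)$.

Let $z_\pm(\zeta)$ be the roots of $z^2-(1+\zeta)z+(1+\zeta)/2$. For $\zeta=\cos2\theta$ they equal $e^{\pm \mathrm i\theta}\cos\theta$. Fix a radius so small that the closed discs of this radius around $0,\lambda,1$ are disjoint and $|z_\pm|\le1-c$ on the first two. Let $\Gamma$ be the boundary of the first two discs. For $H$ holomorphic near these two discs, put
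$$H[P]=\frac1{2\pi \mathrm i}\oint_\Gamma H(\zeta)(\zeta-P)^{-1}\,d\zeta,\qquad \|H\|=\max_\Gamma|H|.$$
Thus $H[P]$ annihilates the top eigenvector and acts as $H(P)$ on the other eigenvectors.

On $\Gamma$ we have $\|(\zeta-P)^{-1}\|\le C$. The operator $(\zeta-\bar P)^{-1}$ is also bounded on $\ell^\infty$, being a bounded combination of the identity and two averaging operators. The next proof uses the leave-one-out technique, as in [13].

**Lemma 3.** *With probability $1-O(N^{-10})$, for all $k,l$, all $\zeta\in\Gamma$ and $f\in\{b^{(l)},\,dD^{-1}\chi_l\}$,*
$$\|(\zeta-P)^{-1}f-(\zeta-\bar P)^{-1}f\|_\infty\le o(1)\|f\|_\infty. \tag{3}$$
*In particular, $\|(\zeta-P)^{-1}b^{(l)}\|_\infty\le C\eta$, and $\|H[P]b^{(l)}\|_\infty\le C\eta\|H\|$ for all $H$.*

*Proof.* The vector $s=Df$ is independent of $A$. Let $Q=\zeta D-B$ and $v=Q^{-1}s=(\zeta-P)^{-1}f$.

For $i\in U$, form $Q^i$ in the same way after deleting the edges between $i$ and $U$, but with the $i$th degree replaced by $d$. Let $v^i=(Q^i)^{-1}s$, or $v^i=0$ if $Q^i$ is singular. Then $v^i$ is independent of row $i$ of $A$. Bernstein's inequality gives
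$$|((A-\bar A)v^i)_i|\le C\sqrt{d\log N}\,\|v^i\|_\infty \tag{4}$$
with probability $1-O(N^{-20})$. Take a union bound over $i,k,l,f$ and a $1/N$-net of $\Gamma$, and assume (B1)–(B3).

We have $\|Q^{-1}\|\le C/d$ and $\|Q-Q^i\|\le C(|d_i-d|+\sqrt{d_i})=o(d)$. Hence $\|(Q^i)^{-1}\|\le C/d$. The vector $(Q-Q^i)v$ has $i$th entry $O(d\|v\|_\infty)$. It has at most $d_i$ other nonzero entries, each $O(\|v\|_\infty)$. Therefore
$$\|v^i-v\|=\|(Q^i)^{-1}(Q-Q^i)v\|\le C\|v\|_\infty .$$
Together with (4) and (B3), this gives $\|(A-\bar A)v\|_\infty\le C\sqrt{d\log N}\|v\|_\infty$. By (B1), $\|(P-\bar P)v\|_\infty=o(1)\|v\|_\infty$.

The identity $v=(\zeta-\bar P)^{-1}(f+(P-\bar P)v)$ now yields $\|v\|_\infty\le C\|f\|_\infty$, and then (3) on the net. Both vectors in (3) are $C\sqrt N\|f\|_\infty$-Lipschitz along $\Gamma$, so (3) extends to all of $\Gamma$. ∎

Let $\Omega$ be the set of graphs that satisfy (B1)–(B3) and (3), for a fixed choice of the constants and null sequences. It is invariant under relabeling the clusters. We work on $\Omega$.

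### B. The Algorithm Is Linear

Let $\psi$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection of $\mathbf 1$ onto the top eigenspace of $P$, and let $J(\zeta)=1/(1-\zeta)$. Since $(I-P)\mathbf 1=g$, Lemma 3 gives
$$\psi=\mathbf 1-J[P]g,\qquad\|\psi-\mathbf 1\|_\infty\le C\eta. \tag{5}$$
The top eigenvalue equals $1-\langle g,\psi\rangle/\langle\psi,\psi\rangle<1$. We write it as $\cos2\theta_k$ and define $\mu_k$ by
$$\sin^2\theta_k=\frac{\langle g,\psi\rangle}{2\langle\psi,\psi\rangle}\sim\frac{(K-1)\rho}{2},\qquad 
\mu_k=\frac{2\langle b^{(k)},\psi\rangle}{\langle g,\psi\rangle}=\frac{2\Delta_k\,(1+O(\eta))}{\sum_{l\ne k}\Delta_l}\sim\frac2{K-1}. \tag{6}$$

Define polynomials by $F_{-1}=F_0=0$ and $F_{t+1}(\zeta)=1+\frac{1+\zeta}2(2F_t(\zeta)-F_{t-1}(\zeta))$. Solving the recursion gives
$$F_t(\zeta)=\frac{2-z_+^t-z_-^t}{1-\zeta}\qquad(t\ge0). \tag{7}$$
Hence $\sup_t\|F_t\|\le C$ and $\|F_t-2J\|\to0$ as $t\to\infty$. Put
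$$E_t(\theta)=\cos^t\theta\,\cos t\theta,\qquad m_t^{(k)}=\mu_k\big(1-E_t(\theta_k)\big).$$
Let $T_{\max}=\infty$ if $K\ge4$, or if $K=3$ and (A3) holds. Otherwise let $T_{\max}=\rho^{-1/2}$.

**Proposition 4.** *Whp, for all $k$ and all integers $0\le t\le T_{\max}$,*
$$u^{t,k}=F_t(P)b^{(k)}=m_t^{(k)}\psi+F_t[P]b^{(k)}. \tag{8}$$

*Proof.* The second equality follows from (6) and (7). For the first, drop the index $k$ and put $\hat u^t=F_t(P)b$ and $w^t=2\hat u^t-\hat u^{t-1}$. We bound these vectors and then show that Algorithm 1 follows them.

By Lemma 3 and (5), $\hat u^t_i=m_t+O(\eta)$ uniformly in $i$ and $t$. With $z=e^{\mathrm i\theta}\cos\theta$, we have $E_t(\theta)=\operatorname{Re}z^t$, $|1-z|=\sin\theta$ and $2z-1=e^{2\mathrm i\theta}$. Hence, for $t\ge1$,
$$w_i^t=\mu\big(1-\cos^{t-1}\theta\,\cos((t+1)\theta)\big)+O(\eta),\qquad \|w^t-w^{t-1}\|_\infty=O(\theta+\eta). \tag{9}$$
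In particular, $|w_i^t-w_j^t|=O(\eta)$ for all $i,j\in U$.

We claim that $\|w^t\|_\infty<2$ for $t\le T_{\max}$. The main term in (9) is nonnegative. It exceeds $\mu$ only if $(t+1)\theta>\pi/2$, and then $\cos^{t-1}\theta\le e^{-(t-1)\theta^2/2}\le1-\theta/2$. So it is always at most $\mu(2-\theta/2)$. There are three cases.

- If $K\ge4$, this bound is at most $4/3+o(1)$.
- If $K=3$ and (A3) holds, then $\eta+\delta=o(\sqrt\rho)$. By (6), $\mu=1+o_P(\theta)$, and so $\sup_t\|w^t\|_\infty\le2-\theta/2+o_P(\theta)$.
- For any $K$ and $t\le\rho^{-1/2}$, the main term is at most $\mu\theta^2(t^2+3t)/2\le1/2+o(1)$.

This proves the claim.

Extend $w^t$ by zero on $M\setminus M_k$. We prove by induction that $u^t=\hat u^t$ on $U$ and that, on the edges at any $i\in U$,
$$y^{t+1}_{ji}=1\quad(j\in M_k),\qquad y_{ij}^{t+1}=(w^t_i-w^t_j)/2\quad(j\notin M_k). \tag{10}$$
For $t=0$ this holds because $\tilde x^0=2\cdot\mathbf 1_{M_k}$. Suppose it holds up to time $t$. Then $x^{t+1}=x^t+b-\frac12(I-P)w^t$. Since $u^t+x^t=w^t$,
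$$u^{t+1}=b+\tfrac12(I+P)w^t=\hat u^{t+1}.$$
It follows that $\tilde x^{t+1}=w^{t+1}-w^t=o(1)$ on $U$, while $\tilde x^{t+1}=1$ on $M_k$. The flows from $M_k$ to $U$ therefore stay at $1$. Each other flow in (10) becomes $(w_i^{t+1}-w_j^{t+1})/2$ before clipping. By (9) and the claim, it is not clipped. ∎

### C. From Signals to Cluster Assignments

For a function $H$ as above, let $h$ be its Taylor polynomial at $0$ of degree $\ell-2$, with $h=0$ if $\ell=1$. Let $U_0$ be the set of nodes at distance at least $\ell$ from $M$. By (B1) and (A2), $|U\setminus U_0|=O(Sd^{\ell-1})=o(N)$.

**Lemma 5.** *Uniformly over $H$ with $\|H\|\le1$,*
$$H[P]b^{(l)}=\rho\lambda\,(H-h)(\lambda)\,\chi_l-\rho\,h(1)\mathbf 1+r,$$
*where $\|r\mathbf 1_{U_0}\|=o_P(\rho\sqrt N)$. Under (A3), $\|r\|_\infty=o_P(\rho)$.*

*Proof.* Write $b^{(l)}=\bar b+e$, where $\bar b=\mathbb Ea^{(l)}/d=\rho(\mathbf 1+\lambda\chi_l)$. Under (A3), Chernoff's bound gives $\|e\|_\infty=o_P(\rho)$, and the claim follows from (3).

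In general, $h(P)b^{(l)}$ vanishes on $U_0$. We may therefore replace $H[P]$ by $\Phi=H[P]-h(P)$. Since $\|P-\bar P\|=o(1)$, the resolvent identity and Cauchy's estimates show that $\Phi\bar b$ is within $o(\rho\sqrt N)$ of $(H[\bar P]-h(\bar P))\bar b$. This vector is the stated main term.

It remains to bound $\Phi e$. Let $\Pi$ be the spectral projection for the $K$ largest eigenvalues of $P$. Taylor's theorem gives
$$\|\Phi e\|\le C\beta^{\ell-1}\|e\|+C\|\Pi e\|. \tag{11}$$
Since $\operatorname{Var}a_i^{(l)}\le C\rho d$, we have $\|e\|=O_P(\sqrt{N\rho/d})+o(\rho\sqrt N)$. If $\ell\ge2$, then (A2) gives $\beta=O(d^{-1/2})$. For every $\ell$, the first term in (11) is thus
$$O_P\big(\sqrt{N\rho/d^{\ell}}\big)+o(\rho\sqrt N)=o_P(\rho\sqrt N).$$

For the second term, let $\phi_j$ be the spectral projection of $dD^{-1}\chi_j$ for the eigenvalues near $\lambda$. By (3) and (5), the vectors $\psi,\phi_1,\dots,\phi_{K-1}$ are entrywise within $o(1)$ of $\mathbf 1,\chi_1,\dots,\chi_{K-1}$. Their Gram matrix divided by $Nd$ has a positive definite limit, so they form a well-conditioned basis of the range of $\Pi$. For each such vector $\phi$, (B1) and (B2) give
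$$\langle e,\phi\rangle=\sum_i\big(a_i^{(l)}-d_i\bar b_i\big)\phi_i=o(Sd).$$
Hence $\|\Pi e\|=o(S/\sqrt N)=o(\rho\sqrt N)$. ∎

Let $h_t$ be the Taylor polynomial belonging to $F_t$, and put $\nu_t=\lambda(F_t-h_t)(\lambda)$. Since $F_t\to2J$, we have $\nu_t\to2\nu$. Choose $t_0$ with $\inf_{t\ge t_0}\nu_t>0$.

If $\ell=1$, we may take $t_0=1$. Indeed, $E_t(\theta)\le\cos^2\theta$ for $t\ge1$, so (7) gives $F_t(\lambda)\ge1$.

Define the *margin* of cluster $k$ as
$$G_t^{(k)}=K\big(\nu_t+\nu m_t^{(k)}\big)-\frac1\rho\Big(\max_{l\ne k}m_t^{(l)}-m_t^{(k)}\Big). \tag{12}$$
For $t\ge t_0$, its first term lies between two positive constants.

**Proposition 6.** *There is a sequence $\varepsilon_N\to0$ such that the following holds whp, for all $k$ and $1\le t\le T_{\max}$. Apart from at most $\varepsilon_NN$ exceptions, the nodes of $U\cap\mathcal C_k$ are all classified correctly if $G_t^{(k)}>\varepsilon_N$, and all incorrectly if $G_t^{(k)}<-\varepsilon_N$. Under (A3) there are no exceptions.*

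*Proof.* Since $\sum_{l\ne k}\chi_l=-\chi_k$, Lemma 5 gives
$$J[P]g=-\rho\nu\chi_k-\rho(K-1)(\ell-1)\mathbf 1$$
up to an error of the size stated there. Insert this into (5) and (8), and apply Lemma 5 to $F_t$ as well. With $\gamma=(K-1)(\ell-1)-\nu$, we obtain
$$u_i^{t,k}=(1+\gamma\rho)m_t^{(k)}-\rho\big(\nu_t+h_t(1)\big)+K\rho\big(\nu_t+\nu m_t^{(k)}\big)\mathbf 1\{i\in\mathcal C_k\}+r_i^{t,k}.$$
By Markov's inequality, whp the errors are $o(\rho)$ outside a set of $o(N)$ nodes. This set may depend on $t$, but both bounds are uniform in $t$. Under (A3) the set is empty. Every remaining node $i\in\mathcal C_k$ satisfies
$$u_i^{t,k}-\max_{l\ne k}u_i^{t,l}=(1+\gamma\rho)\,\rho\,\big(G_t^{(k)}+o(1)\big).\qquad∎$$

### D. Amplitudes and Frequencies

The error $O(\eta)$ in (6) can be much larger than $\delta$. We now show that it is the same for all clusters, up to $o_P(\delta)$. Let $Z_{-k}$ be the average of the $Z_l$ with $l\ne k$.

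**Lemma 7.** *There are deterministic $\mu_*\to2/(K-1)$ and $\theta_*\sim\sqrt{(K-1)\rho/2}$ such that*
$$\mu_k=\mu_*\big(1+\delta(Z_k-Z_{-k})+o_P(\delta)\big),\qquad\theta_k=\theta_*\big(1+\tfrac12\delta Z_{-k}+o_P(\delta)\big).$$

*Proof.* By (5),
$$\langle b^{(l)},\psi\rangle=\Delta_l-\langle b^{(l)},J[P]g\rangle,\qquad\langle\psi,\psi\rangle=\sum_{i\in U}d_i-\langle g,J^2[P]g\rangle. \tag{13}$$
Each subtracted term is a finite sum of variables of the form
$$Y=\frac1{2\pi \mathrm i}\oint_\Gamma H(\zeta)\,a^{\mathsf T}Q^{-1}a'\,d\zeta.$$
Here $Q=\zeta D-B$, $H\in\{J,J^2\}$, and $a,a'$ are among the vectors $a^{(l)}$. Set $Y=0$ outside $\Omega$. Lemma 3 gives $|Y|\le C\eta Sd$. We claim that $\operatorname{Var}Y=o(Sd)$.

Let $\mathcal G$ denote the graph and $p_e$ the probability of the edge $e$. The Efron–Stein inequality [17] states that
$$\operatorname{Var}Y\le\sum_ep_e(1-p_e)\,\mathbb E\big(Y(\mathcal G+e)-Y(\mathcal G-e)\big)^2 .$$
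We have $p_e(1-p_e)\mathbb P(\mathcal G\pm e\notin\Omega)\le\mathbb P(\mathcal G\notin\Omega)$. Pairs of graphs not both in $\Omega$ therefore contribute $O(N^2\cdot N^4\cdot N^{-10})$. It suffices to bound $\sum_e(Y(\mathcal G)-Y(\mathcal G-e))^2$ for $\mathcal G\in\Omega$, where $e$ runs over the edges of $\mathcal G$ with $\mathcal G-e\in\Omega$.

Mark the quantities of $\mathcal G-e$ with a tilde, and put $v=Q^{-1}a$ and $\tilde v=\tilde Q^{-1}\tilde a'$. Both vectors have entries $O(\eta)$. Since $Q$ is symmetric,
$$a^{\mathsf T}Q^{-1}a'-\tilde a^{\mathsf T}\tilde Q^{-1}\tilde a'=v^{\mathsf T}(a'-\tilde a')+(a-\tilde a)^{\mathsf T}\tilde v-v^{\mathsf T}(Q-\tilde Q)\tilde v.$$
This difference is zero for edges inside $M$. It is $O(\eta)$ for each of the $O(Sd)$ edges between $M$ and $U$. For an edge $\{i,j\}$ inside $U$ it is $O(\eta(|v_i|+|v_j|))$, and the squares of these bounds sum to at most
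$$C\eta^2d\|v\|^2\le C\eta^2d\|D^{-1}a\|^2\le C\eta^2d\|D^{-1}a\|_1\le C\eta^2Sd.$$
The Cauchy–Schwarz inequality on $\Gamma$ gives $\operatorname{Var}Y\le C\eta^2Sd+o(1)$, which proves the claim.

Thus each subtracted term in (13) is a deterministic number of size $o(Sd)$, plus $o_P(\delta Sd)$. Also, $\sum_Ud_i$ has standard deviation $O(\sqrt{Nd})=o(\delta Nd)$. By symmetry, there are deterministic $n_1,n_2,n_3$, independent of $k$, with
$$\frac{\langle b^{(k)},\psi\rangle}{n_1}=1+\delta Z_k+o_P(\delta),\qquad\frac{\langle g,\psi\rangle}{n_2}=1+\delta Z_{-k}+o_P(\delta),\qquad\frac{\langle\psi,\psi\rangle}{n_3}=1+o_P(\delta).$$
Set $\mu_*=2n_1/n_2$ and $\sin^2\theta_*=n_2/(2n_3)$, and use (6). ∎

### E. Proof of Theorem 2

For $k\ne l$, Lemma 7 gives
$$\mu_k-\mu_l=\frac{2K\delta}{(K-1)^2}\big(Z_k-Z_l+o_P(1)\big),\qquad\theta_k-\theta_l=-\frac{\theta_*\delta}{2(K-1)}\big(Z_k-Z_l+o_P(1)\big). \tag{14}$$
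Here $Z_k-Z_l\asymp_P1$. Differentiating $E_t$ yields
$$m_t^{(k)}-m_t^{(l)}=(\mu_k-\mu_l)\big(1-E_t(\theta_k)\big)+\mu_l\int_{\theta_l}^{\theta_k}t\cos^{t-1}\theta\,\sin((t+1)\theta)\,d\theta. \tag{15}$$
Call these differences the *gaps*. For $t\ge t_0$, Proposition 6 has three consequences.

- If all gaps are $o_P(\rho)$, the accuracy tends to $1$. Under (A3) it equals $1$ whp.
- If all gaps are much larger than $\rho$ in absolute value, exactly one margin is positive, and the accuracy tends to $1/K$.
- If some gap is much larger than $\rho$ in absolute value, the accuracy is at most $1-1/K+o_P(1)$.

We use (1) to translate the hypotheses of the theorem.

**Part (a).** We have $1-E_t(\theta)\le t(t+1)\theta^2/2$, and the integrand in (15) has absolute value at most $t(t+1)\theta$. So all gaps are $O_P(\delta\rho)\,t^2$, uniformly in $t$. This proves the first statement.

In the second statement, $t\to\infty$ and $t\theta_*\to0$. Both bounds are then asymptotic equalities, and (14) gives
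$$m_t^{(k)}-m_t^{(l)}=\tfrac12\rho\,\delta t^2\big(Z_k-Z_l+o_P(1)\big).$$
Since $m_t^{(k)}\to0$ and $\nu_t\to2\nu$,
$$\frac{2G_t^{(k)}}{\delta t^2}=\kappa+Z_k-\max_{l\ne k}Z_l+o_P(1).$$
These variables converge jointly to limits without atoms, and $\delta t^2$ is bounded away from zero. Proposition 6 gives the limit law.

**Part (b).** Let $t\sim\tau_j$ and $\varphi_k=(t+1)\theta_k-j\pi$. Then $\varphi_k=o_P(1)$ and $\varphi_k-\varphi_l\asymp_P\delta$. Also, $\cos^{t-1}\theta\to1$ uniformly on the range of integration in (15).

If $j$ is odd, then $E_t(\theta_k)\to-1$ and the integral is $o_P(\delta)$. All gaps are therefore $\asymp_P\delta$, which is much larger than $\rho$ when $S^3p/N\to0$.

If $j$ is even, then
$$1-E_t(\theta_k)=O(\theta_*+\varphi_k^2). \tag{16}$$
Suppose that $S^2p\to\infty$, so that $\delta=o(\theta_*)$, and let $t=\tau_j$. Lemma 7 gives $\varphi_k=O_P(\theta_*)$. Both terms in (15) are then $O_P(\delta\theta_*)=o_P(\rho)$.

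Suppose instead that $S^2p\to0$, so that $\theta_*=o(\delta)$. Since $K\ge3$, two phases $\varphi_k,\varphi_l$ are both nonnegative or both nonpositive. Let $\varphi=\max(|\varphi_k|,|\varphi_l|)$, so that $\varphi\ge|\varphi_k-\varphi_l|$. The integral in (15) has absolute value
$$\big(\tfrac12+o_P(1)\big)|\varphi_k^2-\varphi_l^2|\asymp_P\delta\varphi .$$
By (16), the first term in (15) is $O_P(\delta(\theta_*+\varphi^2))=o_P(\delta\varphi)$. This gap is therefore at least of order $\delta^2\gg\rho$.

**Part (c).** On a fixed graph, $m_t^{(k)}\to\mu_k$ and $\nu_t\to2\nu$ as $t\to\infty$. By (12) and (14),
$$\lim_{t\to\infty}G_t^{(k)}=\frac{2K^2\nu}{K-1}+o_P(1)-\frac{2K\delta}{(K-1)^2\rho}\Big(\max_{l\ne k}Z_l-Z_k+o_P(1)\Big).$$
The ratio of the two coefficients is $K(K-1)\nu\rho/\delta\to\kappa$. Proposition 6 holds for all $t$ simultaneously, so it gives the limit law.

**Part (d).** Since $\sup_tt\cos^{t-1}\theta\le C\theta^{-2}$, all gaps are $O_P(\delta/\theta_*)$, uniformly in $t$. This is $o_P(\rho)$ when $\delta=o(\rho^{3/2})$.

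Conversely, let $\delta\gg\rho^{3/2}$ and put $L=\min(\delta^{-1/2},\rho^{-1/2})$. Then $L\to\infty$, $L\delta\to0$ and $L\delta/\rho\to\infty$. Choose $t$ such that $(t+1)\theta_*=L+O(1)$ lies within $\theta_*$ of $\pi/2+2\pi\mathbb Z$.

We have $t\theta_*^2=O(1)$ and $t|\theta_k-\theta_*|=O_P(L\delta)=o_P(1)$. Whp the integrand in (15) thus lies between $ct$ and $t$. The integral is $\asymp_PL\delta$, while the first term is $O_P(\delta)$. All gaps are therefore much larger than $\rho$. ∎

## V. Examples

We illustrate Theorem 2 for $K\ge4$, $p=N^{-3/5}$ and $S=\lfloor N^s\rfloor$, where $0\le s<1$. Condition (A2) holds unless $s\in\{1/5,3/5\}$. The table lists limiting accuracies for the other values of $s$. In every row, all TV minimizers vanish on $U$.

| Label exponent | Time $t_0$ | Times $\tau_2,\tau_4,\dots$ | Convergence | Accurate at all $t\ge t_0$? |
|---|---|---|---|---|
| $0\le s<3/10$ | $1$ | at most $1-1/K$ | $1/K$ | no |
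| $3/10<s<8/15$ | $1$ | $1$ | $1/K$ | no |
| $8/15<s<13/20$ | $1$ | $1$ | $1$ | no |
| $13/20<s<1$ | $1$ | $1$ | $1$ | yes |

In the second row, the accuracy alternates between $1/K$ and $1$ at the times $\tau_1,\tau_2,\dots$. For $s>3/5$ recovery is exact, and success at time $1$ is simply a vote among labeled neighbours. For $s<3/5$ almost no node has a labeled neighbour, so such a vote does not explain the result.

For constant $p$ and $q$, the outcome at convergence depends strongly on the number of clusters. If $K\ge3$ and $N^{1/3}\ll S\ll N$, the algorithm recovers every node whp. If $K=2$, it gives all unlabeled nodes the same label, by Proposition 1.

Our analysis leaves out clusters of unequal size, unbounded $\ell$, and the boundary cases $\rho d^\ell\asymp1$. For $K=3$ without (A3), it covers only times up to $\rho^{-1/2}$. The converse in Theorem 2(b) concerns times near $\tau_2,\tau_4,\dots$ and does not exclude other isolated good stopping times.
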